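# The Exact Cost of Entropy in Probabilistic Circuits: Unconditional Lower Bounds for Every Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropies and divergences of probabilistic circuits are tractable under determinism and hard in the worst case without it. This leaves open which non-deterministic circuits are tractable. We settle the question for exact computation over discrete variables with untied parameters. To each smooth and decomposable architecture we attach a number $N$ of *blocks*. Up to factors polynomial in the circuit size, every program that computes the Shannon entropy, or a Rényi entropy of non-integer order, needs $N$ steps, and $N^2$ steps suffice. The lower bound uses no complexity assumption and allows each step to apply an arbitrary smooth function of two arguments. The same characterization holds for the cross entropy and for the Kullback–Leibler and non-integer Rényi divergences of compatible circuits. In particular, the entropy of a mixture of two product distributions on $n$ bits needs $\Omega(2^n/n^2)$ steps, and exactly $2^n$ logarithms if arithmetic is free. For chain-shaped circuits, tractable entropy forces a small deterministic equivalent. For general circuits we show that it does not.

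## 1 Introduction

A probabilistic circuit is usually built in two stages. One fixes a computational graph, the *architecture*, and then learns its parameters. Which queries can be answered exactly is meant to be decided at the first stage. For information-theoretic queries, the reference is the atlas of Vergari et al. (2021). It obtains entropies and divergences from logarithms and real powers of deterministic circuits, and it proves coNP- or #P-hardness when determinism is dropped.

These hardness results concern the worst circuit in a class, and they exclude algorithms only under complexity assumptions. They do not tell us whether a given non-deterministic architecture has a short exact formula for its entropy. We therefore ask: *how far can determinism be weakened?*

The simplest test case is a mixture of two product distributions on $n$ bits,

$$p(x)=\theta_0\prod_{i=1}^n\theta_{0,i,x_i}+\theta_1\prod_{i=1}^n\theta_{1,i,x_i}.\tag{1}$$

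Its entropy has an obvious formula with $2^n$ terms. A lower bound on circuits for $\log p$ would not exclude a shorter formula, since an algorithm need not construct $\log p$ and may call special functions. We bound the cost of the query itself, with every smooth special function allowed.

Our contributions are as follows. (1) We prove an unconditional lower bound for five queries that applies to each individual architecture (Tab. 1). For the mixture above, it shows that enumeration is optimal up to a polynomial factor. (2) We match the bound up to a polynomial, which replaces determinism by a necessary and sufficient condition. (3) We show that this condition amounts to having a small deterministic equivalent for chains such as hidden Markov models, and that it is strictly weaker in general.

## 2 Architectures and Programs

The variables $X_1,\dots,X_n$ have finite domains. A circuit is an acyclic graph of input, weighted sum and product units. Its size $|p|$ is its number of edges, and the *scope* of a unit is the set of variables below it. A circuit is *smooth* if the inputs of each sum have equal scopes, *decomposable* if the inputs of each product have disjoint scopes, and *deterministic* if the inputs of each sum have disjoint supports.

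**Definition 2.1 (Architecture).** An architecture $p$ is a smooth and decomposable circuit whose input units are indicators $[X_i=c]$, whose output $o$ is a sum unit over all variables, and in which each sum edge $e$ has its own parameter $\theta_e>0$. Every unit lies below $o$, sums have at least one input, and products have at least two.

Categorical input distributions are sums of indicators, so they are included. For each assignment $x$, we regard $p(x)$ as a polynomial in $\theta$.

We use compatibility in its common-vtree form. A *vtree* is a binary tree whose leaves are the variables. A circuit respects it if its products can be bracketed into binary products that split their scopes as the vtree does. Smooth and decomposable circuits are *compatible* if they respect a common vtree. One such circuit is *structured-decomposable* if it respects some vtree.

**Fact 2.2 (Vergari et al., 2021).** For fixed $k$ and compatible circuits $p_1,\dots,p_k$ with real parameters, $\sum_x\prod_jp_j(x)$ can be computed with $O(\prod_j|p_j|)$ additions and multiplications, also with some variables fixed. For $k=1$, smoothness and decomposability suffice.

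Once the architecture is fixed, a query is a real function $F(\theta)$. We measure its cost in a generous model.

**Definition 2.3 (Program).** A program of arity $r$ is a finite tree of steps. A step either branches on the sign of an available value or applies a function to at most $r$ available values. The available values are the parameters and earlier results. Each step may use its own arbitrary $C^\infty$ function with open domain, and the last result is the output. The *length* is the largest number of steps on a path. The program *computes* $F$ if it outputs $F(\theta)$ on some non-empty open set of parameters.

This model contains the algorithms of the atlas. It also allows arbitrary real constants, maxima and special functions, and any preprocessing of the architecture is free. Our upper bounds need far less. They use only $+,-,\times$, logarithms and powers, and they hold for all positive parameters.

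## 3 From the Blocks of a Circuit…

Follow an edge $e$ of a sum unit $u$ down through product units. It ends in a set $V_e$ of sum units and a set of indicators, which we read as a partial assignment $a_e$. We call $e$ a *rule* of $u$, so that

$$p_u=\sum_{e}\theta_e\,[a_e]\prod_{v\in V_e}p_v .$$

**Definition 3.1 (Fragment).** A fragment with *top* $u$ consists of a rule $e$ of $u$ in which each $v\in V_e$ is either left as a *hole* or expanded into a fragment with top $v$. The sum units it visits, other than its top and holes, are *inner*. Its *signature* is $\sigma=(u,V,a)$, where $V$ is its set of holes and $a$ is the union of the assignments of its rules. We put

$$g_\sigma=\sum_{T}\prod_{e\in T}\theta_e,$$

where $T$ ranges over the fragments with signature $\sigma$.

The *parse trees* of $x$ are the fragments with signature $(o,\emptyset,x)$, and $p(x)=g_{(o,\emptyset,x)}$. Let $d$ be the larger of $n$ and the maximum number of rules in a parse tree. Always $d\le|p|$, and $d<2n$ if no sum unit feeds another directly.

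**Definition 3.2 (Block).** A *cut* of a signature is a unit that is inner in all of its fragments. A signature without cuts is *prime*. For $x$ in the support of $p$, split a parse tree of $x$ at the cuts of $(o,\emptyset,x)$. The signatures of the pieces are the *blocks* of $x$, and they form the set $\mathcal B(x)$.

Lemma A.1 shows that the blocks are prime and independent of the parse tree chosen. It also shows that

$$p(x)=\prod_{B\in\mathcal B(x)}g_B\tag{2}$$

is the factorization of $p(x)$ into irreducible polynomials. We are interested in the number $N$ of distinct blocks as $x$ varies.

In a deterministic architecture each supported $x$ has one parse tree. The blocks are then single rules, and $N\le|p|$. In the mixture (1), the two parse trees of $x$ share no sum unit except $o$. Each $x$ is then its own block, and $N=2^n$.

Blocks let us take powers without determinism. Using the blocks as the rules of a new circuit overcounts, because a block of one assignment may be tiled by smaller blocks of others. The overcount turns out to factor along (2), so it can be cancelled one block at a time.

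**Proposition 3.3 (Block circuit).** Let $\mathcal A$ be a set of primes of $p$ with real weights $w_B$. There is a smooth and decomposable circuit $G$ of size $O(|\mathcal A|d)$ that vanishes outside the support of $p$ and satisfies

$$G(x)=\prod_{B\in\mathcal B(x)}w_B$$

for every supported $x$ with $\mathcal B(x)\subseteq\mathcal A$. It respects every vtree that $p$ respects. Its parameters, which may be negative, are computed from $w$ by $O(|\mathcal A|^2d)$ operations $+,-,\times$.

With all blocks and $w_B=g_B^\alpha$, this circuit computes $p^\alpha$ on the support of $p$. For structured circuits the blocks can also be found efficiently.

**Proposition 3.4 (Listing blocks).** The $N$ blocks of a structured-decomposable architecture $p$ can be listed in deterministic time polynomial in $|p|$ and $N$.

## 4 …to the Exact Cost of Its Queries

Each query below involves an architecture $p$, or two architectures $p,q$ with separate parameters. Let $M$ be their total size and $d$ the larger of their values of $d$. Sums range over the intersection $S\neq\emptyset$ of their supports. The number $N$ counts the distinct blocks of assignments in $S$, in the circuits indicated. The order $\alpha$ is any real non-integer.

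**Table 1: Program length at arity two, for every architecture.** The last three upper bounds assume compatibility. The lower bounds do not.

| Query | Value | Blocks in $N$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Shannon entropy | $-\sum p\log p$ | of $p$ | $\Omega(N/d^3)$ | $O(NM+N^2d)$ |
| Rényi entropy | $\frac1{1-\alpha}\log\sum p^\alpha$ | of $p$ | $\Omega\big(\frac{N}{d^3\log(2Nd)}\big)$ | $O(NM+N^2d)$ |
| Cross entropy | $-\sum p\log q$ | of $q$ | $\Omega(N/d^3)$ | $O(NMd+N^2d^2)$ |
| KL divergence | $\sum p\log(p/q)$ | of $p$ and $q$ | $\Omega(N/d^3)$ | $O(NMd+N^2d^2)$ |
| Rényi divergence | $\frac1{\alpha-1}\log\sum p^\alpha q^{1-\alpha}$ | of $p$ and $q$ | $\Omega\big(\frac{N}{d^3\log(2Nd)}\big)$ | $O(NMd+N^2d^2)$ |

**Theorem 4.1.** Every architecture, or pair of architectures, obeys the bounds in Tab. 1. Hence, on any family of architectures or of compatible pairs, each query has programs of length polynomial in $M$ if and only if $N$ is polynomial in $M$.

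The full proof is in Sec. B. The lower bound rests on two observations. First, the Taylor coefficients of a short program, up to order $d$, depend on few numbers. They therefore satisfy many polynomial identities. Second, such identities survive analytic continuation. Moving the parameters around the complex hypersurface $g_B=0$ adds $2\pi\mathrm i$ to $\log g_B$, and by irreducibility this can be done for each block independently. The resulting branches are too many to satisfy all the identities.

**Mixtures and mutual information.** The lower bound is close to the cost of enumeration already for very small models.

**Corollary 4.2.** At arity two, the mixture (1) needs $\Omega(2^n/n^2)$ steps for its Shannon entropy and $\Omega(2^n/n^3)$ steps for each Rényi entropy of non-integer order. The mutual information between a binary class and $n$ binary features in a naive Bayes model needs $\Omega(2^n/n^2)$ steps. These bounds also hold for normalized parameters, and they remain $2^{\Omega(n)}$ at arity $\lfloor n/5\rfloor$.

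In contrast, the Rényi entropy of (1) of any fixed integer order at least two takes $O(n)$ steps, by the binomial theorem. Some smoothness is also essential. With merely continuous operations, the superposition theorem of Kolmogorov (1957) computes every query in the table in $O(M^2)$ steps on a compact box.

**Counting logarithms.** For elementary formulas we get an exact answer, even if exponentially long sums and products cost nothing. Let $\rho$ be the rank of the 0/1 matrix that records which blocks belong to which assignments.

**Theorem 4.3.** Suppose that real constants, branching and $+,-,\times,\div$ are free. The least number of calls to $\log$ and $\exp$ that computes the Shannon entropy of an architecture is exactly $\rho$. For the mixture (1) it is $2^n$.

**How necessary is determinism?** Let $D(p)$ be the least $s$ such that, for every $\theta$, the function $p$ has a smooth, decomposable and deterministic circuit of size at most $s$ with indicator inputs. Call $p$ a *chain* if $|V_e|\le1$ for every rule. Hidden Markov models with position-dependent parameters and any sparsity pattern are chains.

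**Theorem 4.4.**

1. Every architecture satisfies $D(p)\ge N/d$.
2. Every chain satisfies $D(p)\le(N|p|)^{O(1)}$.
3. For every $k$ there is an architecture $p$ of size $2^{\tilde O(k)}$ that respects every vtree, has $N\le|p|$, and has Shannon and Rényi entropies computable in $O(|p|)$ steps, while $D(p)\ge2^{\tilde\Omega(k^2)}$.

Here tildes hide factors polylogarithmic in $k$. By Thm. 4.1 and parts 1 and 2, a family of chains has tractable entropy exactly when it has deterministic equivalents of polynomial size. Part 3 gives tractable architectures that cannot be rewritten, at polynomial size, to meet the conditions of the atlas.

## 5 Discussion and conclusions

We have shown that one combinatorial quantity determines, up to a polynomial, the exact cost of five queries for which the atlas requires determinism.

The closest work is that of Vergari et al. (2021), whose power circuit is the deterministic case of Prop. 3.3. Their hardness result for entropy answered a question of Shih and Ermon (2020). Their reduction for Rényi entropies of non-natural order treats $\alpha=-1$, whereas our bound covers every non-integer order. Wang et al. (2024) extend the sufficient conditions of the atlas to semirings. Unconditional bounds in this area concern the size of restricted representations (de Colnet and Mengel, 2021; Vinall-Smeeth, 2024; Arenas et al., 2026). For Gaussian mixtures, the KL divergence can fail to be analytic in the weights (see Nielsen and Sun, 2016). On finite domains a closed form always exists, and the issue is its length. We know of no earlier unconditional exponential bound for these queries, and of no characterization for individual architectures.

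Several of our tools have classical sources. Counting the Taylor coefficients of a superposition goes back to work on Hilbert's thirteenth problem (Ostrowski, 1920), and monodromy is a standard obstruction to closed forms (Khovanskii, 2014). Our treatment of powers parallels the bounds for polynomials with algebraic coefficients of Strassen (1974) and Heintz and Sieveking (1980). Grigoriev et al. (1995) count non-arithmetic operations by field theory. The cancellation in Prop. 3.3 is in the spirit of the cluster method of Goulden and Jackson (1979). The last part of Thm. 4.4 starts from a theorem of Göös et al. (2022) and borrows from Arenas et al. (2026) the idea of lifting by a linear map. We select the map through pointers so that the lifted function keeps a small DNF.

Our lower bounds concern exact evaluation on an open set of parameters. They do not exclude numerical approximation or shortcuts for tied parameters, and they imply no separation of Turing-machine classes. We do not characterize the role of compatibility. It remains open whether $N^2$ can be lowered to $N$ in Tab. 1, and whether the gap in Thm. 4.4 can be exponential.

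## References

- Aho, A. and Corasick, M. Efficient string matching. *Commun. ACM*, 1975.
- Arenas, M., Broadrick, O., Liew, V. and Van den Broeck, G. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.
- Bova, S., Capelli, F., Mengel, S. and Slivovsky, F. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
- de Colnet, A. and Mengel, S. A compilation of succinctness results for arithmetic circuits. *KR*, 2021.
- Göös, M., Kiefer, S. and Yuan, W. Lower bounds for unambiguous automata via communication complexity. *ICALP*, 2022.
- Goulden, I. and Jackson, D. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *J. London Math. Soc.*, 1979.
- Grigoriev, D., Singer, M. and Yao, A. On computing algebraic functions using logarithms and exponentials. *SIAM J. Comput.*, 1995.
- Heintz, J. and Sieveking, M. Lower bounds for polynomials with algebraic coefficients. *Theoret. Comput. Sci.*, 1980.
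- Khovanskii, A. *Topological Galois Theory*. Springer, 2014.
- Kolmogorov, A. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- Nielsen, F. and Sun, K. Guaranteed bounds on the Kullback-Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities. arXiv:1606.05850, 2016.
- Ostrowski, A. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 1920.
- Peharz, R., Tschiatschek, S., Pernkopf, F. and Domingos, P. On theoretical properties of sum-product networks. *AISTATS*, 2015.
- Shih, A. and Ermon, S. Probabilistic circuits for variational inference in discrete graphical models. *NeurIPS*, 2020.
- Strassen, V. Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.*, 1974.
- Vergari, A., Choi, Y., Liu, A., Teso, S. and Van den Broeck, G. A compositional atlas of tractable circuit operations. arXiv:2102.06137, 2021.
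- Vinall-Smeeth, H. Structured d-DNNF is not closed under negation. arXiv:2402.04832, 2024.
- Wang, B., Mauá, D., Van den Broeck, G. and Choi, Y. A compositional atlas for algebraic circuits. arXiv:2412.05481, 2024.

## A Useful Lemmas

### A.1 Factorization into blocks

Fix a topological order of the units that starts at $o$. Two positions in a fragment either lie on a common branch, and then have nested scopes, or have disjoint scopes. Scopes are non-empty and the circuit is acyclic, which gives two properties.

* **Position.** A fragment visits no unit twice and is determined by its set of rules. A visited unit $v$ lies below a visited unit $w$ exactly when their scopes meet and $v$ comes later in the order. This relation does not depend on the fragment.
* **Exchange.** Let $T'$ be a subfragment of $T$, and let $w$ be inner in $T'$. If $w$ is a cut of the signature of $T$, it is a cut of the signature of $T'$. Otherwise we could replace $T'$ by a fragment with the same signature that avoids $w$.

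A *tiling* is defined like a fragment, with primes $(u,V,a)$ serving as the rules of $u$. It has a signature in the same way, and Position holds for it too.

**Lemma A.1.** Let $\sigma=(u,V,a)$ be a signature.

1. Splitting a fragment of $\sigma$ at the cuts of $\sigma$ gives pieces whose signatures $B_1,\dots,B_k$ do not depend on the fragment. They are prime, and $g_\sigma=\prod_ig_{B_i}$.
2. Gluing is a bijection from tuples of tilings of $B_1,\dots,B_k$ to tilings of $\sigma$.
3. The polynomials $g_B$ of distinct primes are irreducible over $\mathbb C$ and pairwise non-proportional.

*Proof.* (1) Let $K$ be the set of cuts. By Position, the tree induced on $\{u\}\cup K\cup V$ is the same in all fragments of $\sigma$. It determines the top and holes of each piece. The assignment of a piece is the restriction of $a$ to the scope of its top minus the scopes of its holes. Conversely, any fragments of the $B_i$ glue to a fragment of $\sigma$. This bijection gives the product formula. A cut of $B_i$ would belong to $K$. It would then also be the top of a piece and be visited twice, which is impossible.

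(2) Given a tiling of $\sigma$, choose a fragment for each tile and glue them. Each $w\in K$ is inner in the result. By Exchange it is inner in no tile, so it is the top of a tile. Splitting the tiling at $K$, as in (1), gives tilings of the $B_i$. This is inverse to gluing.

(3) Distinct signatures have disjoint sets of monomials, so their polynomials are not proportional. Let $B$ be prime with top $u$, and suppose $g_B=gh$. Since $g_B$ is multilinear, $g$ and $h$ use disjoint variables. The monomials of $g_B$ are thus exactly the products of a monomial of $g$ and a monomial of $h$. Moreover, $g_B$ is homogeneous of degree one in the rules of $u$. So one factor, say $h$, contains none of them.

Suppose $h$ is not constant. Let $w\ne u$ be the first unit with a rule in $h$, and let $m_0$ be a monomial of $h$ containing that rule. For each monomial $m$ of $g$, the unit $w$ is inner in the fragment $mm_0$. The path from $u$ to $w$ uses rules of earlier units, so all its rules belong to $m$. Hence $mm'$ visits $w$ for every monomial $m'$ of $h$. As $w$ is not a hole of $B$, it is a cut, a contradiction. ∎

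**Lemma A.2.** For any signature $\sigma=(u,V,a)$, one feedforward pass computes $g_\sigma$.

*Proof.* Clamp the units of $V$ to 1. Set the indicators in $a$ to 1 and all other indicators to 0. The value at $u$ sums the fragments that expand no unit of $V$, have their holes in $V$, and use only indicators in $a$. By smoothness such a fragment covers the scope of $u$, so it uses all of $V$ and $a$. These are exactly the fragments of $\sigma$. ∎

### A.2 The block circuit

*Proof of Prop. 3.3.* Let $G$ have the sum units of $p$ and one rule for each $B\in\mathcal A$, with a parameter $\mu_B$. Sum units without rules output zero. To implement the rule $B$, copy one fragment of $B$ and contract its inner sum units. This takes $O(d)$ edges and splits scopes only as $p$ does.

Let $t_\sigma$ be the sum, over tilings of $\sigma$ by members of $\mathcal A$, of the product of their parameters. An unsupported $x$ has no tiling, so $G(x)=0$. For supported $x$, Lemma A.1(2) gives

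$$G(x)=t_{(o,\emptyset,x)}=\prod_{B\in\mathcal B(x)}t_B.$$

It remains to arrange $t_B=w_B$ for all $B\in\mathcal A$. Write $t_B=\mu_B+t'_B$, where $t'_B$ collects the tilings with at least two tiles. In such a tiling, the polynomials of the tiles have positive degrees that sum to at most $\deg g_B$. So $t'_B$ involves only primes of smaller degree. Process $\mathcal A$ by increasing degree and put

$$\mu_B=w_B-t'_B.\tag{3}$$

Lemma A.2, applied to $G$ with the unprocessed parameters set to zero, computes $t'_B$ in $O(|\mathcal A|d)$ operations. ∎

*Proof of Prop. 3.4.* We grow a set $\mathcal A$ of blocks, starting from the empty set. For $B\in\mathcal A$, let $L_B$ be the block circuit with all weights 1, minus the one with $w_B=0$ and all other weights 1. If $x$ is supported and $\mathcal B(x)\subseteq\mathcal A$, then $L_B(x)=[B\in\mathcal B(x)]$.

Let $\hat p$ be $p$ with all parameters 1. Let $\hat p_{\neg z}$ be $\hat p$ with the sum unit $z$, or all copies of the indicator $z$, replaced by zero. Consider the functions

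* (a) $L_B\cdot\hat p_{\neg z}$, for $B=(u,V,a)\in\mathcal A$ and $z\in\{u\}\cup V\cup a$;
* (b) $\hat p\cdot\big(\sum_{B\text{ with top }v}L_B-\sum_{B\text{ with hole }v}L_B-[v=o]\big)$, for each sum unit $v$.

They all vanish at $x$ if $x$ is unsupported or $\mathcal B(x)\subseteq\mathcal A$. So any $x$ at which one of them is non-zero has a new block.

Conversely, suppose they all vanish at a supported $x$. If $L_B(x)\neq0$, then by (a) the assignment $x$ extends $a$, and all its parse trees visit $u$ and $V$. The part of a parse tree between $u$ and $V$ has signature $B$, and by Exchange none of its inner units is a cut. Thus $B\in\mathcal B(x)$. Now (b), applied from $o$ downwards, shows that every block $B$ of $x$ lies in $\mathcal A$ and has $L_B(x)=1$.

The square of each test function is a combination of polynomially many products of at most four compatible circuits. Fact 2.2 computes its sum, also with variables fixed. Fixing the variables one at a time, we find a non-zero point if one exists. We then find the cuts of that point by deleting each sum unit in turn, and add its blocks to $\mathcal A$. There are at most $N+1$ rounds.

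All numbers are integers of polynomial length. Indeed, a block has fewer than $2^N$ tilings by members of $\mathcal A$, so induction on (3) gives $|\mu_B|\le2^{N(2\deg g_B-1)}$. ∎

### A.3 Taylor coefficients of a program

Write $j_\theta F$ for the vector of Taylor coefficients of $F$ at $\theta$ of order at most $d$.

**Lemma A.3.** Suppose a program of arity $r$ and length $s$ computes $F$, and put $m=s\binom{d+r}{r}$. There is a polynomial map $\Phi$ in $m$ variables, of degree at most $sd$, whose image contains $j_\theta F$ for all $\theta$ in a non-empty open set.

*Proof.* We first remove branching. At a test, the tested value is continuous on the current open set. It either vanishes identically or has a constant non-zero sign on a smaller open set. Repeating this gives an open set on which the program follows a single path.

Fix $\theta$ in that set. Let $c_{i,\nu}$, for $|\nu|\le d$, be the Taylor coefficients of the $i$-th operation at the arguments it receives. There are at most $m$ of these numbers. At $\theta+h$, the $i$-th result has the expansion

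$$\sum_{|\nu|\le d}c_{i,\nu}\,\Delta_1^{\nu_1}\cdots\Delta_r^{\nu_r}$$

up to order $d$ in $h$. Here $\Delta_l$ is the expansion of the $l$-th argument without its constant term, which is $h_e$ if that argument is $\theta_e$.

So all coefficients are polynomials in the $c_{i,\nu}$, and these polynomials depend only on the wiring of the path. The constant term has degree one. By induction, a coefficient of order $k\ge1$ of the $i$-th result has degree at most $1+(i-1)k\le ik$. ∎

## B Information-Theoretic Queries

Fix a query of Tab. 1, and let $\theta$ collect all parameters. From now on $\mathcal B(x)$ contains the blocks of $x$ in the circuits listed for that query, and $\mathcal B=\bigcup_{x\in S}\mathcal B(x)$. Thus $|\mathcal B|=N$ and $|\mathcal B(x)|\le2d$. Let $\rho$ be the rank of the matrix $([B\in\mathcal B(x)])_{x,B}$.

Choose pairs $(B_1,x_1),(B_2,x_2),\dots$ greedily, where $B_j$ is a block of $x_j$ but of none of $x_1,\dots,x_{j-1}$. This stops after $R$ pairs, when the chosen assignments cover all blocks. The pairs give a triangular submatrix with unit diagonal, so

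$$N\ge\rho\ge R\ge \frac{N}{\max_x|\mathcal B(x)|}\ge \frac N{2d}.\tag{4}$$

### B.1 Branches of a query

For $\kappa\in\mathbb Z^{\mathcal B}$, put $\kappa(x)=\sum_{B\in\mathcal B(x)}\kappa_B$. For the Shannon entropy, cross entropy and KL divergence, let $F$ be the query and define

$$F_\kappa=F+2\pi\mathrm i\sum_{x\in S}\kappa(x)\,p(x).$$

For the Rényi queries, let $F=\sum_{x\in S}W_x$, where $W_x$ is $p(x)^\alpha$ or $p(x)^\alpha q(x)^{1-\alpha}$. A program for the query gives one of the same length for $F$, by composing its last operation with an exponential. With $\zeta=\exp(2\pi\mathrm i\alpha)\ne1$, define

$$F_\kappa=\sum_{x\in S}\zeta^{\kappa(x)}W_x.$$

**Lemma B.1.** If a complex polynomial $\Psi$ satisfies $\Psi(\theta,j_\theta F)=0$ on a non-empty open set of positive parameters, then $\Psi(\theta,j_\theta F_\kappa)=0$ for all positive $\theta$ and all $\kappa$.

*Proof.* By (2), $F$ is an entire function of $\theta$ and of the quantities $\log g_B$, $B\in\mathcal B$. It therefore continues analytically along every path in

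$$U=\{\theta\text{ complex}:g_B(\theta)\ne0\text{ for all }B\in\mathcal B\}.$$

This set is path-connected and contains the positive parameters. By the identity theorem, every continuation of $F$ satisfies the same equation.

Fix $B$ and a parameter $\theta_e$ occurring in $g_B$. By Lemma A.1(3), the irreducible polynomial $g_B$ does not divide $(\partial_eg_B)\prod_{B'\ne B}g_{B'}$. By the Nullstellensatz, this product is non-zero at some zero of $g_B$. On a small circle around that point in the coordinate $\theta_e$, the value $g_B$ winds once around zero and every other $g_{B'}$ has winding number zero.

Joining such circles to a positive base point gives loops in $U$ with arbitrary winding numbers. Winding number $k$ adds $2\pi\mathrm ik$ to $\log g_B$. For the Shannon entropy, choose the numbers $-\kappa_B$. For the other queries, choose $\kappa_B$ on blocks of $p$ and $-\kappa_B$ on blocks of $q$. In each case the continuation is $F_\kappa$. ∎

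### B.2 Lower bounds

**Theorem B.2 (Hardness of logarithmic queries).** A program of arity $r$ for the Shannon entropy, cross entropy or KL divergence has length $s\ge\rho/\binom{d+r}{r}$.

*Proof.* The polynomials $p(x)$, $x\in S$, have disjoint sets of monomials and are thus linearly independent. So the polynomials

$$c_B=\sum_{x\in S:\,B\in\mathcal B(x)}p(x)$$

span a space of dimension $\rho$. Choose a basis $c_1,\dots,c_\rho$ among them. For every $k\in\mathbb Z^\rho$, the function $F+2\pi\mathrm i\sum_lk_lc_l$ is one of the $F_\kappa$.

Fix a positive $\theta$. The $c_l$ have degree at most $d$, so the vectors $j_\theta c_l$ are linearly independent. Choose linear functionals $\lambda_1,\dots,\lambda_\rho$ dual to them, and take $\Phi$ and $m$ from Lemma A.3.

If $\rho>m$, the polynomials $\lambda_l\circ\Phi$ satisfy a non-zero polynomial relation $\Psi$. By Lemmas A.3 and B.1, $\Psi$ vanishes on $(\lambda_l(j_\theta F))_l+2\pi\mathrm i\,\mathbb Z^\rho$. A polynomial that vanishes on a product of infinite sets is zero, a contradiction. Hence $m\ge\rho$. ∎

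For rational $\alpha$ the Rényi queries have only finitely many branches $F_\kappa$, so a dimension count does not suffice. We also use the degree of $\Phi$.

**Lemma B.3.** For some positive $\theta$, the vectors $j_\theta W_x$, $x\in S$, are linearly independent.

*Proof.* Set the parameters of $q$, if present, to 1. Number the rules of $p$ and put $\theta_e=t^{2^e}\exp(u_e)$. Let $T_x$ be the unique parse tree of $x$ in $p$ that maximizes $\sum_{e\in T}2^e$.

The ratio of $p(x)$ to its value at $u=0$ is a convex combination of the functions $\exp(\sum_{e\in T}u_e)$. As $t\to\infty$, the coefficient of $T_x$ tends to 1. Therefore, with $\mathcal D_y=\prod_{e\in T_y}\partial/\partial u_e$,

$$\frac{\mathcal D_yW_x}{W_x}\Big|_{u=0}\longrightarrow\alpha^{|T_y|}\,[T_y\subseteq T_x].$$

A parse tree has exactly one rule at each sum unit it visits. So $T_y\subseteq T_x$ forces $T_y=T_x$, and hence $y=x$. The limit is an invertible diagonal matrix, which makes $(\mathcal D_yW_x)_{y,x}$ invertible at $u=0$ for large $t$. Each $\mathcal D_y$ has order at most $d$, so it acts as a linear functional on $j_\theta W_x$. ∎

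**Theorem B.4 (Hardness of Rényi queries).** A program of arity $r$ for the Rényi entropy or divergence of order $\alpha\notin\mathbb Z$ has length

$$s\ge\frac{R}{\binom{d+r}{r}\log_2(R^2d+1)}.$$

*Proof.* Take $\theta$ from Lemma B.3 and functionals $\lambda_x$ dual to the vectors $j_\theta W_x$. Then $\lambda_x(j_\theta F_\kappa)=\zeta^{\kappa(x)}$.

Consider the $2^R$ vectors $\kappa$ with entries in $\{0,1\}$ on $B_1,\dots,B_R$ and zero elsewhere. Let $\kappa^{(l)}$ be $\kappa$ with its entry at $B_l$ flipped, and define

$$\Psi_\kappa=\prod_{l=1}^R\Big(\lambda_{x_l}-\zeta^{\kappa^{(l)}(x_l)}\Big).$$

Since $\kappa^{(l)}(x_l)=\kappa(x_l)\pm1$ and $\zeta\ne1$, we have $\Psi_\kappa(j_\theta F_\kappa)\ne0$.

Now let $\kappa'\neq\kappa$, with first difference at $B_l$. The vectors $\kappa'$ and $\kappa^{(l)}$ agree on $B_1,\dots,B_l$, and no later $B_i$ is a block of $x_l$. So $\kappa'(x_l)=\kappa^{(l)}(x_l)$, and $\Psi_\kappa(j_\theta F_{\kappa'})=0$.

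Take $\Phi$ and $m$ from Lemma A.3. By Lemma B.1, a linear combination of the $\Psi_\kappa$ that vanishes on the image of $\Phi$ vanishes at every $j_\theta F_\kappa$. All its coefficients are then zero. Thus the $\Psi_\kappa\circ\Phi$ are $2^R$ linearly independent polynomials of degree at most $Rsd$ in $m$ variables, which gives

$$2^R\le(Rsd+1)^m.$$

For $s\le R$ this yields the bound. For $s>R$ the bound is trivial. ∎

### B.3 Upper bounds

**Theorem B.5 (Tractability with few blocks).** The upper bounds of Tab. 1 hold.

*Proof.* Compute all $g_B$ in $O(NM)$ steps by Lemma A.2. Apply Prop. 3.3 to the counted blocks of each circuit, with weights $g_B^\alpha$ for $p$ and $g_B^{1-\alpha}$ for $q$. In $O(N^2d)$ steps this gives circuits $G_p,G_q$ of size $O(Nd)$. They equal $p^\alpha$ and $q^{1-\alpha}$ on $S$, and vanish outside the supports of $p$ and $q$ respectively.

By Fact 2.2, the sums $\sum_xG_p$, $\sum_xG_pG_q$ and $\sum_xpG_q$ cost $O(Nd)$, $O(N^2d^2)$ and $O(NMd)$ steps. The first two give the Rényi queries. The derivatives of the three sums at $\alpha=1$ are the negated Shannon entropy, the KL divergence and the cross entropy. After the weights are formed, only $+,-,\times$ are used. Carrying the $\alpha$-derivative along with each value therefore costs a constant factor. ∎

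Thm. 4.1 follows from Thms. B.2, B.4 and B.5 together with (4).

### B.4 Mixtures and logarithms

*Proof of Cor. 4.2.* For (1) we have $d=n+1$ and $R=\rho=2^n$. Thms. B.2 and B.4 give the entropy bounds. At $r=\lfloor n/5\rfloor$ we have $\binom{d+r}{r}=O(2^{0.8n})$, so the bounds stay exponential.

To pass to normalized parameters, use local normalization (Peharz et al., 2015). Let $Z_u$ be the total mass of unit $u$, and replace the parameter of each rule $e$ of $u$ by $\theta_e\prod_{v\in V_e}Z_v/Z_u$. This takes $O(n)$ steps and turns $p$ into $p/Z_o$, whose entropies determine those of $p$ in $O(1)$ further steps. The map is continuous and fixes normalized parameters. So a program that is correct on a non-empty relatively open set of normalized parameters yields one for unnormalized parameters with $O(n)$ more steps.

In a naive Bayes model with class $Y$, the features $\mathbf X$ have distribution (1), and $I(Y;\mathbf X)=H(\mathbf X)-\sum_iH(X_i\mid Y)$. The last sum takes $O(n)$ steps. ∎

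*Proof of Thm. 4.3.* Choose $\rho$ assignments whose rows span the row space of the incidence matrix. By (2), every $\log p(x)$ is a fixed linear combination of their log-values. So $\rho$ logarithms suffice.

Conversely, restrict a program to one path on a connected open set, as in Lemma A.3. Let $y_1,\dots,y_k$ be the results of its calls to $\log$ and $\exp$. By the chain rule, the field $\mathbb R(\theta,y_1,\dots,y_k)$ is closed under partial derivatives. It thus contains all derivatives of $F$, and its transcendence degree over $\mathbb R(\theta)$ is at most $k$.

Take $c_1,\dots,c_\rho$ from the proof of Thm. B.2. By linear independence, there are multi-indices $\nu_1,\dots,\nu_\rho$ of order at most $d$ for which $A(\theta)=(\partial^{\nu_i}c_l)_{i,l}$ is invertible at $\theta=0$. If $k<\rho$, some non-zero polynomial $\Psi$ satisfies $\Psi(\theta,(\partial^{\nu_i}F)_i)=0$.

Choose a positive $\theta$ at which $A(\theta)$ is invertible and $\Psi(\theta,\cdot)\not\equiv0$. By Lemma B.1, $\Psi(\theta,\cdot)$ vanishes on a translate of $2\pi\mathrm i\,A(\theta)\mathbb Z^\rho$. It is therefore zero, a contradiction. ∎

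## C Comparison with Determinism

### C.1 Small deterministic equivalents force few blocks

*Proof of Thm. 4.4(1).* Take $x_1,\dots,x_R$ as in (4). With one circuit, $R\ge N/d$. By unique factorization and triangularity, the polynomials $p(x_j)$ are multiplicatively independent. So are their values at a point $\theta$ whose coordinates are algebraically independent over $\mathbb Q$. Every non-zero value of a deterministic circuit is a product of its parameters. Those parameters thus generate a multiplicative group of rank at least $R$, so there are at least $R$ of them. ∎

### C.2 Chains

*Proof of Thm. 4.4(2).* In a chain, fragments are paths and tilings are words of primes. Every fragment of a prime extends to a parse tree, and by Exchange it lies within one block of that tree. A prime is therefore determined by a block, a top and at most one hole. So there are $O(N|p|^2)$ primes.

Call a tiling *reduced* if every junction between tiles is a cut of its signature. By Lemma A.1, each signature has exactly one reduced tiling, namely its factorization. By Exchange, contiguous subwords of reduced tilings are reduced. Call a tiling *forbidden* if it is not reduced but all its proper contiguous subwords are. A tiling is then reduced exactly when it contains no forbidden word.

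The signature of a forbidden word is prime. Otherwise Lemma A.1(2) would split the word into shorter tilings of the prime factors, one of which is not reduced. Deleting the last tile of a forbidden word leaves a reduced tiling, which is determined by its signature. A forbidden word is thus determined by its own signature and the top of its last tile. So there are $O(N|p|^3)$ forbidden words, each of length at most $d$.

A deterministic automaton with polynomially many states detects these words. It remembers the longest suffix read that is a prefix of one of them (Aho and Corasick, 1975). Build a circuit with one sum unit for each pair of a sum unit $u$ and a state. Give it a rule of weight $g_B(\theta)$ for each prime $B$ with top $u$ that does not complete a forbidden word. This rule reads the assignment of $B$ and, if $B$ has a hole, continues at that hole in the next state. Remove all units and rules that lie in no parse tree.

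The parse trees of this circuit are the reduced tilings of complete assignments. Each supported $x$ has exactly one, and its weight is $p(x)$ by (2). Two inputs of a sum with overlapping supports would give two parse trees for one assignment. So the circuit is deterministic. ∎

### C.3 A tractable architecture with no small deterministic equivalent

A DNF is *unambiguous* if no assignment satisfies two of its terms. A *DNNF* is a circuit of binary AND and OR gates over literals in which the inputs of each AND have disjoint scopes. A *rectangle* over a bipartition of the variables is a product of two sets of assignments, one for each side. We use two published results.

**Fact C.1** (Göös et al., 2022; stated as Thm. 3 in Vinall-Smeeth, 2024). For every $k$ there are a Boolean function $h$ of $m=k^{O(1)}$ variables and a bipartition $\Pi$ with the following properties. The function $h$ has an unambiguous DNF with $2^{\tilde O(k)}$ terms of at most $k$ literals. Writing $h^{-1}(0)$ as a union of $\Pi$-rectangles takes $2^{\tilde\Omega(k^2)}$ of them.

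**Fact C.2** (Bova et al., 2016). The set accepted by a DNNF with $s$ gates on $n\ge2$ variables is a union of at most $s$ rectangles. Each has its own bipartition, with at least $n/3$ variables on each side.

**Lemma C.3.** For every $k$ there is an unambiguous DNF $f$ with $k^{O(1)}$ variables and $2^{\tilde O(k)}$ terms such that every DNNF for $\neg f$ has $2^{\tilde\Omega(k^2)}$ gates.

*Proof.* Take $h$, $m\ge2$ and $\Pi$ from Fact C.1. Let $c=\lceil\log_{5/4}m\rceil$, and let $t\ge2$ be the least power of two with $t\ge16mc\log_2t$. The variables of $f$ are $t$ data bits $y$ and $mc$ binary-coded pointers $z_{il}\in\{1,\dots,t\}$. Define

$$f(z,y)=h(A_zy),\qquad(A_zy)_i=\bigoplus_{l=1}^cy_{z_{il}}.$$

Each term of $h$ can be decided from $(z,y)$ by a decision tree of depth at most $kc(1+\log_2t)=\tilde O(k)$. The accepting leaves of these trees form the required unambiguous DNF.

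Suppose $\neg f$ has a DNNF with $s$ gates, and cover $f^{-1}(0)$ as in Fact C.2. Each side of each rectangle contains at least $t/3-t/16\ge t/4$ data bits. Draw $z$ uniformly among assignments with distinct pointers, and then draw $y_0$ uniformly from the kernel of $A_z$.

Fix a rectangle $\Gamma$ of the cover and match its two sides with those of $\Pi$. Call a variable $i$ of $h$ *bad* if none of its pointers addresses a data bit on its own side. Given all earlier pointers, each pointer misses its side with probability at most $(3t/4)/(t-mc)\le4/5$. The number $b$ of bad variables therefore satisfies

$$\mathbb E\,2^b=\sum_{I\subseteq[m]}\Pr[\text{all of }I\text{ is bad}]\le\big(1+(4/5)^c\big)^m<3.$$

For each $i$ choose one position it addresses, on its own side if possible, in a way that depends only on $z$ and $\Gamma$. For $v\in\{0,1\}^m$, let $y(v)$ be $y_0$ with the chosen position flipped for each $i$ with $v_i=1$. Then $A_zy(v)=v$, so

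$$\Gamma'=\{v:(z,y(v))\in\Gamma\}\subseteq h^{-1}(0).$$

Fixing the bad variables turns $\Gamma'$ into a $\Pi$-rectangle. Hence $\Gamma'$ is a union of at most $2^b$ such rectangles.

Given $z$ and $v$, the point $y(v)$ is uniform in $A_z^{-1}(v)$, whichever $\Gamma$ is used. As the rectangles cover $f^{-1}(0)$, we get $\sum_\Gamma\Pr[v\in\Gamma']\ge1$ for each $v\in h^{-1}(0)$.

Let $Y\subseteq h^{-1}(0)$ be non-empty, and let $\delta$ be the largest fraction of $Y$ contained in a $\Pi$-rectangle inside $h^{-1}(0)$. Averaging over $v\in Y$ gives $1\le3s\delta$. A greedy choice therefore covers $h^{-1}(0)$ with at most $3sm$ rectangles. By Fact C.1, $s\ge2^{\tilde\Omega(k^2)}$. ∎

*Proof of Thm. 4.4(3).* Let $f$ from Lemma C.3 have $n$ variables and terms $a_1,\dots,a_\ell$, where $a_j$ fixes the variables in $I_j$. Using shared sum units $u_i=\theta_{i,0}[X_i=0]+\theta_{i,1}[X_i=1]$, define

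$$p=\theta_0\prod_{i=1}^nu_i+\sum_{j=1}^\ell\theta_j\,[a_j]\prod_{i\notin I_j}u_i.$$

This architecture has size $\Theta(n\ell)$ and respects every vtree. Put $h_j=\theta_0\prod_{i\in I_j}\theta_{i,a_j(i)}$. If $f(x)=0$, then $x$ has one parse tree and its blocks are single rules. If $x$ satisfies $a_j$, it has one block with polynomial $h_j+\theta_j$, and its other blocks are rules of the $u_i$. So $N\le\ell+2n+1\le|p|$.

With $z_i=\theta_{i,0}^\alpha+\theta_{i,1}^\alpha$, disjointness of the terms gives

$$\sum_xp(x)^\alpha=\theta_0^\alpha\prod_iz_i+\sum_j\big((h_j+\theta_j)^\alpha-h_j^\alpha\big)\prod_{i\notin I_j}z_i .$$

This expression and its $\alpha$-derivative take $O(|p|)$ steps, which gives the entropies.

Now set all parameters to 1, so that $p=1+f$, and take a deterministic circuit of size at most $D(p)$ for this function. Dropping zero parameters and taking absolute values, we may assume that its parameters are positive. Each $x$ has exactly one parse tree, of weight $1+f(x)$.

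At each sum unit, keep only the edges that begin a lightest complete expansion of that unit. The surviving parse trees are exactly those of minimum weight, which is 1. Reading sums as OR and products as AND gives a DNNF for $\neg f$ with $O(D(p))$ gates. By Lemma C.3, $D(p)\ge2^{\tilde\Omega(k^2)}$. ∎
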